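\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsmath}
\usepackage{amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{A Short Proof Of Convergence For The Direct Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vu, Yu, and Kass (2008) identified the limit, over many repeated trials, of the ``direct method'' information estimate: it is the time-averaged divergence of the response distribution from its own time-average. Because the response can take infinitely many values, their proof invokes a consistency theorem for the plug-in entropy estimate and then a generalized dominated convergence theorem. We prove their theorem in full with neither. The inequality $\log u \leq u$ bounds each summand by an affine function of an observed frequency, and the strong law of large numbers then controls the tail of every series involved. We also show that the trials need only be stationary and ergodic, and that the information estimate converges even when the entropies are infinite.
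\end{abstract}

\section{Introduction}

The \emph{direct method} \cite{Strong} summarizes the responses of a neuron to a repeated stimulus by a difference of two estimated entropies. Vu, Yu, and Kass \cite{VYK} asked what this number estimates when the stimulus is not stationary. Their main theorem gives its limit as the number of trials grows, together with the limits of the entropies and divergences from which it is built.

With finitely many possible responses the theorem follows from continuity. With infinitely many it does not, because entropy is then discontinuous; see \cite{Silva} for a review. The proof in \cite{VYK} overcomes this in two stages. The entropy at a single time is handled by citing a theorem of Antos and Kontoyiannis \cite[Corollary~1]{AK}, which rests on a concentration inequality and a separate analysis of the bias. That result is then used to verify the hypotheses of a dominated convergence theorem with a varying dominating function, which is derived from Fatou's lemma.

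This note replaces both stages with one truncation argument, based on two observations:
\begin{enumerate}
	\item every estimate in the theorem is a linear combination of cross-entropies of one kind, and
	\item the tail of such a cross-entropy is at most a sample mean plus the tail of a fixed convergent series.
\end{enumerate}
The only limit theorem used is the strong law of large numbers.\footnote{If $Y_1,Y_2,\ldots$ are independent and identically distributed (i.i.d.) and $E|Y_1|<\infty$, then $m^{-1}\sum_{k=1}^m Y_k\to EY_1$ with probability 1; see \cite{Durrett}.}

The first observation is implicit in \cite{VYK}, and we also borrow their bound of each empirical distribution by a multiple of the pooled one. The second adapts two standard devices: comparing the plug-in entropy with the average negative log-likelihood, as in \cite[equation~(6)]{Silva}, and the linear bound on the logarithm that proves Gibbs' inequality \cite{CT}. Our contribution is to combine them term by term, so that a single inequality gives all parts of the theorem.

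We first recall the estimates. We then express them as cross-entropies, state the theorem, and explain the inequality and two extensions. A discussion compares the argument with the alternatives. The complete proofs are in the appendix.

\section{Review of the direct method}

A stimulus $S_1,\ldots,S_n$ is presented in each of $m$ trials. The response at time $t$ in trial $k$ is a \emph{word} $R_t^k$ belonging to a countable set. Throughout, $n$ is fixed and $m\to\infty$. The \emph{repeated trial assumption} of \cite{VYK} is the following.
\begin{quote}
	Given the stimulus, the vectors $(R_1^k,\ldots,R_n^k)$, $k=1,2,\ldots$, are i.i.d.
\end{quote}
It places no restriction on the stimulus or on dependence within a trial. Write
\[
	P_t(r) := P(R_t^k=r \mid S_1,\ldots,S_n),
	\qquad
	\bar P(r) := \frac1n\sum_{t=1}^n P_t(r)
\]
for the response distribution at time $t$ and its time-average.

The entropy, the Kullback-Leibler divergence, and the \emph{cross-entropy} are
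\begin{gather*}
	H(P) := \sum_r P(r)\log\frac{1}{P(r)},
	\qquad
	D(P\|Q) := \sum_r P(r)\log\frac{P(r)}{Q(r)},
	\\
	C(P,Q) := \sum_r P(r)\log\frac{1}{Q(r)}.
\end{gather*}
A summand with $P(r)=0$ is taken to be zero. Logarithms are natural; a change of base multiplies all of these quantities by the same constant.

\paragraph{The plug-in estimates}
The observed frequencies are
\[
	\hat P_t(r) := \frac1m\sum_{k=1}^m 1_{\{R_t^k=r\}},
	\qquad
	\hat P(r) := \frac1n\sum_{t=1}^n \hat P_t(r).
\]
They give estimates $\hat H := H(\hat P)$ of the total entropy, $\hat H_t := H(\hat P_t)$ of the noise entropy, and $\hat D(P_t\|\bar P) := D(\hat P_t\|\hat P)$ of the divergence at time $t$. The information estimate is
\[
	\hat I := \hat H-\frac1n\sum_{t=1}^n \hat H_t .
\]

\section{Results}

Cross-entropy is linear in its first argument, so $H(\bar P)=C(\bar P,\bar P)$ is the average over $t$ of $C(P_t,\bar P)$. Also $P_t\leq n\bar P$, so $C(P_t,\bar P)\leq H(P_t)+\log n$. When $H(P_t)$ is finite we may therefore subtract the series $C(P_t,P_t)$ from $C(P_t,\bar P)$ term by term, and the result is $D(P_t\|\bar P)$. The same reasoning applies to the observed frequencies, for which all sums are finite. This proves the following.

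\begin{proposition}\label{pro:cross}
The plug-in estimates satisfy
\[
	\hat H=\frac1n\sum_{t=1}^n C(\hat P_t,\hat P),
	\qquad
	\hat H_t=C(\hat P_t,\hat P_t),
	\qquad
	\hat D(P_t\|\bar P)=C(\hat P_t,\hat P)-C(\hat P_t,\hat P_t).
\]
If every $H(P_t)$ is finite, the same formulas with $P_t,\bar P$ in place of $\hat P_t,\hat P$ give $H(\bar P)$, $H(P_t)$, and $D(P_t\|\bar P)$, and all of their terms are finite.
\end{proposition}

\subsection{Why is the law of large numbers enough?}

Here is the theorem, with the hypotheses and conclusions of \cite[Theorem~1]{VYK}.

\begin{theorem}[Vu, Yu, and Kass]\label{thm:main}
Let the repeated trial assumption hold, and let $H(P_t)<\infty$ for $t=1,\ldots,n$. Then with probability 1, as $m\to\infty$,
\begin{enumerate}
	\item $\hat H\to H(\bar P)$,
	\item $\hat H_t\to H(P_t)$ uniformly in $t=1,\ldots,n$,
	\item $\hat D(P_t\|\bar P)\to D(P_t\|\bar P)$ uniformly in $t=1,\ldots,n$,
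\end{enumerate}
and
\begin{equation}\label{eq:limit}
	\hat I\to H(\bar P)-\frac1n\sum_{t=1}^n H(P_t)
	=\frac1n\sum_{t=1}^n\bigl[H(\bar P)-H(P_t)\bigr]
	=\frac1n\sum_{t=1}^n D(P_t\|\bar P).
\end{equation}
\end{theorem}

By Proposition~\ref{pro:cross} it suffices to find the limit of $C(\hat P_t,\hat Q)$, where $\hat Q$ is either $\hat P_t$ or $\hat P$. Any fixed finite set of summands converges by continuity, so only the tail needs attention. Both choices satisfy $\hat P_t\leq n\hat Q$, and together with $\log u\leq u$ this gives
\begin{equation}\label{eq:idea}
	0\leq \hat P_t(r)\log\frac{1}{\hat Q(r)}
	\leq \hat P_t(r)\log\frac{1}{P_t(r)}+nP_t(r).
\end{equation}
On the right, the responses no longer appear inside a logarithm. Summed over any fixed set of words, the first term is a sample mean of conditionally i.i.d.\ variables, and the second does not depend on $m$. The sample mean converges by the strong law, for which the required integrability is exactly the hypothesis $H(P_t)<\infty$. Lemma~\ref{lem:cross} in the appendix carries this out.

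\subsection{The hypotheses can be weakened}

Independence enters the proof only through the convergence of sample means of integrable functions of $R_t^k$, with $t$ fixed. Birkhoff's ergodic theorem \cite{Durrett} gives the same convergence, with probability 1, for any stationary ergodic sequence. So the proof applies unchanged if, given the stimulus, each sequence $R_t^1,R_t^2,\ldots$ is stationary and ergodic. This condition concerns the order of the trials, and still allows arbitrary non-stationarity in $t$.

The divergences can also be truncated directly, and then no entropy needs to be finite. The next result is not used in proving Theorem~\ref{thm:main}.

\begin{proposition}\label{pro:infinite}
Under the repeated trial assumption alone, each $D(P_t\|\bar P)$ is finite, and with probability 1 we have $\hat D(P_t\|\bar P)\to D(P_t\|\bar P)$ for all $t$ and $\hat I\to n^{-1}\sum_{t=1}^n D(P_t\|\bar P)$.
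\end{proposition}

\section{Discussion}

The saving over \cite{VYK} comes from the choice of upper bound. There the summand $-\hat P_t(r)\log\hat P(r)$ is bounded by $\hat P_t(r)\log[n/\hat P_t(r)]$. That bound sums to $\hat H_t+\log n$, so it is useful only after the consistency of $\hat H_t$ has been established by other means. The bound (\ref{eq:idea}) needs no such preparation. The strong consistency result of \cite{AK} for finite entropy is recovered as the case $n=1$.

For the entropies alone there is another short route, which we regard as folklore. Gibbs' inequality gives $\hat H_t\leq C(\hat P_t,P_t)$, the strong law gives the limit of the right side, and Fatou's lemma supplies a matching lower bound. Similar reasoning shows that entropy is continuous under a suitable energy constraint \cite{Wehrl}. The argument can be repeated for $\hat H$. The third statement of Theorem~\ref{thm:main} then needs a further step, because Gibbs' inequality bounds $C(\hat P_t,\hat P)$ from below and not from above. Inequality (\ref{eq:idea}) makes these separate steps unnecessary. It is much cruder than Gibbs' inequality, but it is applied only to the tail, where the extra term $nP_t(r)$ contributes arbitrarily little.

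The proof gives no rate of convergence. For the entropies this is unavoidable, since no rate holds for all distributions of finite entropy \cite{AK}.

\appendix
\section{Appendix}

\subsection{Proof of the theorem}

The following lemma treats both kinds of cross-entropy at once.

\begin{lemma}\label{lem:cross}
Let $X_1,X_2,\ldots$ be i.i.d.\ with distribution $p$ on a countable set, where $H(p)<\infty$, and let $p_m$ be the empirical distribution of $X_1,\ldots,X_m$. Let $q_m$ be random distributions on the same set such that, with probability 1, $p_m\leq nq_m$ for all $m$ and $q_m$ converges pointwise to a distribution $q$. Then $C(p_m,q_m)\to C(p,q)$ with probability 1.
\end{lemma}

\begin{proof}
With probability 1 only words with $p(r)>0$ are observed. Restrict all sums to these words, and label them $r=1,2,\ldots$ (the list may be finite). Apply the strong law to $1_{\{X_k=r\}}$ and to the nonnegative variables $1_{\{X_k>K\}}\log[1/p(X_k)]$, whose mean is at most $H(p)$. With probability 1, for all $r$ and all positive integers $K$,
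\begin{equation}\label{eq:slln}
	p_m(r)\to p(r),
	\qquad
	\sum_{r>K}p_m(r)\log\frac1{p(r)}\to\sum_{r>K}p(r)\log\frac1{p(r)}.
\end{equation}
Fix an outcome for which (\ref{eq:slln}) and the hypotheses on $q_m$ hold. Then $q(r)\geq p(r)/n>0$.

Since $\log u\leq u$ and $p_m\leq nq_m$,
\begin{equation}\label{eq:key}
\begin{split}
	0\leq p_m(r)\log\frac1{q_m(r)}
	&=p_m(r)\log\frac1{p(r)}+p_m(r)\log\frac{p(r)}{q_m(r)}\\
	&\leq p_m(r)\log\frac1{p(r)}+np(r),
\end{split}
\end{equation}
the case $p_m(r)=0$ being trivial. The first $K$ summands of $C(p_m,q_m)$ converge by continuity, and the sum of the others is controlled by (\ref{eq:key}) and (\ref{eq:slln}). Hence both the lower and the upper limit of $C(p_m,q_m)$ lie between
\[
	\sum_{r\leq K}p(r)\log\frac1{q(r)}
	\qquad\text{and}\qquad
	\sum_{r\leq K}p(r)\log\frac1{q(r)}+\sum_{r>K}p(r)\Bigl[\log\frac1{p(r)}+n\Bigr].
\]
The last sum is the tail of a series with total $H(p)+n<\infty$. So both bounds tend to $C(p,q)$ as $K\to\infty$.
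\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work conditionally on the stimulus; an event of conditional probability 1 has probability 1. For each $t$ the words $R_t^1,R_t^2,\ldots$ are then i.i.d.\ with distribution $P_t$. By the strong law, with probability 1, $\hat P_t\to P_t$ pointwise for every $t$, and hence $\hat P\to\bar P$ pointwise. Since $\hat P_t\leq n\hat P_t$ and $\hat P_t\leq n\hat P$, Lemma~\ref{lem:cross} gives
\[
	C(\hat P_t,\hat P_t)\to C(P_t,P_t)
	\qquad\text{and}\qquad
	C(\hat P_t,\hat P)\to C(P_t,\bar P)
\]
with probability 1. There are finitely many $t$, so these limits hold simultaneously and uniformly. Substituting them into Proposition~\ref{pro:cross} gives the three numbered statements. The first two give the limit of $\hat I$, and the three expressions in (\ref{eq:limit}) agree because each equals $n^{-1}\sum_t[C(P_t,\bar P)-C(P_t,P_t)]$.
\end{proof}

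\subsection{Proof of the extension to infinite entropy}

\begin{proof}[Proof of Proposition~\ref{pro:infinite}]
Condition on the stimulus and label the words with $\bar P(r)>0$ as $r=1,2,\ldots$. With probability 1 no other word is observed and $\hat P_t\to P_t$ pointwise for every $t$. Fix such an outcome.

The function $\phi(x)=x\log x$, with $\phi(0)=0$, is continuous on $[0,n]$. Let $B$ be the maximum of $|\phi|$ there. The $r$th summand of $D(P_t\|\bar P)$ is $\bar P(r)\,\phi(P_t(r)/\bar P(r))$, which is at most $B\bar P(r)$ in absolute value. So the series converges absolutely. Likewise the $r$th summand of $\hat D(P_t\|\bar P)$ is at most $B\hat P(r)$ in absolute value, and by continuity it converges to the $r$th summand of $D(P_t\|\bar P)$. Since
\[
	\sum_{r>K}\hat P(r)=1-\sum_{r\leq K}\hat P(r)\to\sum_{r>K}\bar P(r),
\]
we have, for every $K$,
\[
	\limsup_{m\to\infty}\bigl|\hat D(P_t\|\bar P)-D(P_t\|\bar P)\bigr|
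	\leq 2B\sum_{r>K}\bar P(r).
\]
The right side tends to zero as $K\to\infty$. Finally, the first part of Proposition~\ref{pro:cross} gives $\hat I=n^{-1}\sum_t\hat D(P_t\|\bar P)$, and the limit of $\hat I$ follows.
\end{proof}

\begin{thebibliography}{9}

\bibitem{AK}
Andr{\'a}s Antos and Ioannis Kontoyiannis.
\newblock Convergence properties of functional estimates for discrete distributions.
\newblock {\em Random Structures and Algorithms}, 19:163--193, 2001.

\bibitem{CT}
T.~Cover and J.~Thomas.
\newblock {\em Elements of Information Theory}.
\newblock Wiley, New York, 1991.

\bibitem{Durrett}
Rick Durrett.
\newblock {\em Probability: Theory and Examples}.
\newblock Cambridge University Press, fifth edition, 2019.

\bibitem{Silva}
Jorge~F. Silva.
\newblock Shannon entropy estimation in $\infty$-alphabets from convergence results.
\newblock arXiv:1710.06835, 2017.

\bibitem{Strong}
S.~P. Strong, Roland Koberle, Rob de~Ruyter~van Steveninck, and William Bialek.
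\newblock Entropy and information in neural spike trains.
\newblock {\em Physical Review Letters}, 80(1):197--200, 1998.

\bibitem{VYK}
Vincent~Q. Vu, Bin Yu, and Robert~E. Kass.
\newblock Information in the non-stationary case.
\newblock arXiv:0806.3978, 2008.

\bibitem{Wehrl}
Alfred Wehrl.
\newblock General properties of entropy.
\newblock {\em Reviews of Modern Physics}, 50(2):221--260, 1978.

\end{thebibliography}
\end{document}
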